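\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{tikz}
\usepackage{fullpage}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}
\bibpunct[, ]{(}{)}{,}{a}{}{,}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\valIP}{\nu_{\mathrm{IP}}}
\newcommand{\valLP}{\nu_{\mathrm{LP}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cost}{cost}

\title{How Accurate Can a Compact Model for\\ Rolling Stock Orientation Be?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Long-distance railway operators plan not only which train units run a trip, but also which way they face.
We ask how well linear programs can predict the cost of this decision.
We consider one unit type, given train lengths and shunting movements, unrestricted depots, free orientations at the start and end of the day, and a penalty for each unit that faces the wrong way on a trip.
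This problem is polynomially solvable, and the Composition model and the four Hypergraph models compared by Grimm, Hoogervorst, and Bornd\"orfer give the same linear programming bound for it.
We show that this bound is exact if no closed route of the track network turns a unit around.
On every other network its worst-case error is exactly $W/4$, where $W$ is the sum of the penalties.
Our main result determines how far any linear program whose constraints do not depend on the objective can improve on this.
On every network with such a route there is a $c>0$ such that, for timetables of size at most $m$ and $m^3\le s\le 2^{cm}$, the best worst-case error attainable with $s$ inequalities is $\Theta(W/\log s)$.
The lower bound needs no complexity assumption and holds when every train is a single unit.
\end{abstract}

\section{Introduction}

Rolling stock schedules are routinely computed by integer programming, and much of this success is due to models that are both small and tight.
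Two prominent examples are the Composition model of \citet{fioole2006}, built for Netherlands Railways (NS), and the Hypergraph model of \citet{borndoerfer2016}, built for DB Fernverkehr (DB).
\citet{grimm2023} prove that the Composition model and a sufficiently detailed Hypergraph model have the same linear programming (LP) bound in the NS setting.
They observe integrality gaps of at most about one percent on NS instances.

One difference between the two companies does not enter that analysis.
DB keeps track of the \emph{orientation} of a unit, since it determines where first class stops at the platform.
\citet{grimm2023} point out that the Composition model can handle this too, by listing each composition once for every combination of orientations.
This leaves two questions.
How good is the resulting bound, and how much better could it be made by a different model?

We answer both questions in the worst case, for the problem that remains when train lengths and shunting movements are given and only the orientations are to be chosen.
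Let $W$ be the sum of all penalties for wrongly oriented units, and call a closed route that turns a unit around a \emph{turning loop}.
We make three contributions.
First, we show that all five models of \citet{grimm2023}, with unrestricted depots, are exact on networks without a turning loop.
On every other network their worst-case error is exactly $W/4$, although the problem remains polynomially solvable.
Second, we construct for every $\ell\ge1$ a model with $O(64^\ell m^2)$ inequalities and error at most $W/(2\ell+2)$, where $m$ is the size of the timetable.
Third, we prove that this trade-off is optimal up to the constant in the exponent, among all linear programs whose constraints do not depend on the objective.
The best worst-case error of a polynomial-size model is therefore $\Theta(W/\log m)$ on every network with a turning loop.

Section~\ref{sec:problem} describes the problem, and Section~\ref{sec:literature} relates it to earlier work.
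Section~\ref{sec:models} analyzes the existing models and introduces the stronger ones.
Section~\ref{sec:limits} proves the lower bound and states the main result, Theorem~\ref{thm:main}.
Section~\ref{sec:conclusion} lists what remains open.

\section{The Rolling Stock Orientation Problem}
\label{sec:problem}

A \emph{track network} consists of stations and of links that can be traveled in both directions.
We fix a reference direction at every station.
A unit at a station has orientation $0$ if its first class end points in this direction, and orientation $1$ otherwise.
A change of driving direction does not alter this bit.
The usual labels ``tick'' and ``tock'' refer to the driving direction, so on a given trip they are just other names for $0$ and $1$.

Each link either preserves the orientation of the units that travel along it or reverses it.
A \emph{turning loop} is a closed walk that uses reversing links an odd number of times.
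A turning triangle or a balloon loop gives such a walk.

We use fixed turnings and depots as in the NS setting of \citet{grimm2023}, and we assume the following throughout.
\begin{itemize}
\item[i)] All units have the same type. The number of units on each trip is given, and so is the shunting plan. This plan says which positions of a trip continue in which positions of a follow-on trip. All other units pull in to, or pull out of, the depot of the station.
\item[ii)] Depots are unrestricted: a parked unit can serve any pull-out at or after its pull-in time. Reallocation times are included in the pull-in time. Parking does not change the orientation.
\item[iii)] The horizon is not cyclic. Each depot starts with a given, sufficient number of units. Their orientations at the start and at the end of the day are free.
\item[iv)] Each position of each trip has a desired orientation and a nonnegative penalty, which is paid if the unit in this position has the other orientation.
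\end{itemize}
We refer to the trips and the data in i)--iii) as the \emph{timetable}, and to the data in iv) as the \emph{objective}.
The task is to choose the initial orientations, and the parked unit that serves each pull-out, at minimum total penalty.
If every train consists of a single unit, then i) only lists the fixed turnings, and there are no other decisions to make.

\section{Comparison with Earlier Work}
\label{sec:literature}

\subsection{Rolling Stock Models}

Orientations are part of the Hypergraph model of \citet{borndoerfer2016}.
NP-hardness has been shown for related problems by \citet{alfieri2006} and \citet{heismann2015}, and for the NS setting with one unit type by \citet{grimm2023}.
These results rest on several units moving together.
They do not apply to our problem, which turns out to be a bidirected flow problem in the sense of \citet{edmonds1970}.

\subsection{The Size of Linear Programs}

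\citet{yannakakis1991} showed that the size of linear programs is governed by the nonnegative rank of a slack matrix.
\citet{rothvoss2017} used this to prove that exact linear programs for matching are exponentially large.
\citet{braun2015} extended his bound to odd cut inequalities that are relaxed by a constant, and \citet{openai2026} extended it further to semidefinite programs.
\citet{sinha2018} treats relative errors for maximum matching.
\citet{goos2018} obtain a nearly exponential bound for independent sets in sparse graphs from parity constraints on expanders.
Table~\ref{tab:literature} summarizes these results.

\begin{table}[htbp]
\centering\footnotesize
\begin{tabular}{llll}
\toprule
Paper & Problem & Accuracy & Size \\
\midrule
\citet{rothvoss2017} & matching in $K_n$ & exact & $2^{\Omega(n)}$\\
\citet{braun2015} & matching in $K_n$ & relaxed odd cuts & $2^{\Omega(n)}$\\
\citet{openai2026} & matching in $K_n$ & relaxed odd cuts & $2^{\Omega(n)}$, semidefinite\\
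\citet{sinha2018} & matching in $K_n$ & factor $1+\varepsilon$, $\varepsilon\ge 2/n$ & $\binom{n}{\Omega(1/\varepsilon)}$\\
\citet{goos2018} & independent set & exact & $2^{\Omega(n/\log n)}$\\
This paper & orientation & error $\varepsilon W$ & $2^{\Omega(1/\varepsilon)}$; $2^{O(1/\varepsilon)}m^2$ suffices\\
\bottomrule
\end{tabular}
\caption{Worst-case lower bounds on the size of formulations.}
\label{tab:literature}
\end{table}

\subsection{Discussion}

We know of no earlier bound on the trade-off between size and accuracy for rolling stock orientation.
Our upper bound starts from the folklore observation that odd set inequalities for large sets hold after a slight scaling \citep[see][Example~2.6]{braun2015}.
Listing the remaining inequalities would give size $m^{O(1/\varepsilon)}$.
We remove $1/\varepsilon$ from the exponent of $m$ by combining the important cuts of \citet{marx2006} with a property of timetables: a part of a timetable with a small boundary contains only few units at any time.

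For the lower bound we encode perfect matchings in timetables.
The theorems for complete graphs would then give an error of order $W/\log^2 s$ only, since $K_n$ has quadratically many edges.
The tight order requires graphs of bounded degree, and we prove the necessary statement in Lemma~\ref{lem:rank}.
This lemma is a tool, and we do not count it among our contributions.
Its strategy is that of \citet{openai2026}: average over the internal configurations of groups of vertices, which smooths the factors, and then apply a functional of the type introduced by \citet{grigoriev2001}.\footnote{We follow the account of this strategy in Remark~4.5 of \emph{Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence}, arXiv:2612.35578.}
Decomposing nonnegative factors into subcubes goes back to \citet{goos2016} and \citet{kothari2017}.

\section{Analysis of Models}
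\label{sec:models}

We first reduce the five models to a common core.
We then determine their error and strengthen them.
Table~\ref{tab:symbols} collects the notation, and all logarithms have base $2$.

\begin{table}[htbp]
\centering\footnotesize
\begin{tabular}{ll}
\toprule
Symbol & Meaning\\
\midrule
$D=(V\cup\{\infty\},A)$, $m=|A|$ & unit graph and size of a timetable\\
$\delta(S)$, $A_S$ & arcs with exactly one end, and with at least one end, in $S\subseteq V$\\
$d(S)$ & number of arcs that enter $S$\\
$x_a$, $o_a$, $w_a$ & orientation, desired orientation, and penalty of arc $a$\\
$W$ & sum of all penalties\\
$X$, $P$ & schedules and fractional schedules\\
$X_S$ & binary vectors on $A_S$ that satisfy the equations at $S$\\
$\valIP$, $\valLP$, $\nu_Q$ & minimum cost over $X$, over $P$, and in a linear model $Q$\\
\bottomrule
\end{tabular}
\caption{Notation.}
\label{tab:symbols}
\end{table}

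\subsection{Flows in Unit Graphs}

A \emph{unit graph} is a directed multigraph $D=(V\cup\{\infty\},A)$ in which some arcs are marked as \emph{reversing}.
We require that every arc has an end in $V$, that $V$ induces no directed cycle, and that every node of $V$ has equal and positive in- and out-degree.

A timetable defines a unit graph as follows.
There is a node for each unit position that continues from a trip to its follow-on trip.
There is also a node for each station and each time at which units pull in or out there.
Each position of each trip gives a \emph{trip arc}, which is reversing if the trip uses an odd number of reversing links.
By i) and iii), we know how many units are parked between two consecutive nodes of a depot, and we join these nodes by that many parallel \emph{parking arcs}.
Parking arcs before the first node of a depot start at $\infty$, and those after the last node end at $\infty$.
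Depots without any movement are ignored.
The \emph{size} of the timetable is $m=|A|$, which is polynomial in the numbers of trips and units.

Let $x_a$ be the orientation of the unit at the tail of arc $a$.
Its orientation at the head is $\tilde x_a=1-x_a$ if $a$ is reversing, and $\tilde x_a=x_a$ otherwise.
The units that arrive at a node can be assigned to the departing arcs if and only if both sides have equally many units of orientation $1$:
\begin{equation}\label{eq:flow}
  \sum_{a\text{ enters }v}\tilde x_a=\sum_{a\text{ leaves }v}x_a\qquad\forall\,v\in V.
\end{equation}
Let $P$ be the set of all $x\in[0,1]^A$ that satisfy \eqref{eq:flow}.
The \emph{schedules} are then the vectors in $X=P\cap\{0,1\}^A$.
With desired orientations $o_a$ and penalties $w_a$, which are zero on parking arcs, we set
\[
  \cost(x)=\sum_{a:\,o_a=0}w_ax_a+\sum_{a:\,o_a=1}w_a(1-x_a),\qquad W=\sum_{a\in A}w_a .
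\]
We write $\valIP$ and $\valLP$ for the minimum cost over $X$ and over $P$.

For $\emptyset\ne S\subseteq V$, pair the entering and the leaving arcs at every node of $S$.
As there is no directed cycle, this splits $A_S$ into $d(S)$ paths, each of which starts with an arc entering $S$ and ends with an arc leaving $S$.
In particular,
\begin{equation}\label{eq:cut}
  |\delta(S)|=2d(S)\ge2 .
\end{equation}

\subsection{The Composition and Hypergraph Models}

\citet{grimm2023} study the Composition model and four Hypergraph models, which are small or full and use either depot timelines or direct connections.
By ii), all direct connections are present.
We include orientations in the way they suggest.
A composition lists the orientation of each position, the composition changes are those that follow the shunting plan, and each station has one inventory per orientation.
The split of the initial inventory between the two orientations is variable.

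\begin{lemma}\label{lem:core}
The LP relaxation of each of these five models has the value $\valLP$.
\end{lemma}
\begin{proof}
A flow on a depot timeline decomposes into direct connections, and direct connections can be routed along the timeline, as in Theorem~1 of \citet{grimm2023}.
It thus suffices to consider the three models with inventories.

Given an LP solution, let $x_a$, for a trip arc $a$, be the total value of the compositions that give this position orientation $1$.
Flow conservation implies \eqref{eq:flow} for continuing units.
Where $k$ units are parked, the two inventories are nonnegative and sum to $k$.
Spreading the inventory of orientation $1$ evenly over the $k$ parking arcs gives $x\in P$ of the same cost.

Conversely, let $x\in P$.
For each trip, orient its positions independently, giving arc $a$ orientation $1$ with probability $x_a$.
Assign to each composition its probability.
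Do the same for the units that take part in a connection, counting each continuing unit once.
This assigns values to the composition changes and to the pull-in and pull-out arcs.
By \eqref{eq:flow}, these product distributions agree on the units they share, so flow is conserved.
The two inventories are the sums of $x_a$ and of $1-x_a$ over the current parking arcs, so they are nonnegative.
The cost is again unchanged.
\end{proof}

\subsection{Parity and Local Consistency}

Let $\rho(S)$ be the number of reversing arcs whose head lies in $S$.
Adding the equations \eqref{eq:flow} over $S$ shows that $\sum_{a\in\delta(S)}x_a\equiv\rho(S)\pmod 2$ for all $x\in X_S$.
Hence $\conv X_S$ satisfies
\begin{equation}\label{eq:blossom}
  \sum_{a\in F}(1-x_a)+\sum_{a\in\delta(S)\setminus F}x_a\ge1
  \qquad\forall\,F\subseteq\delta(S)\text{ with }|F|+\rho(S)\text{ odd}.
\end{equation}
The system \eqref{eq:flow} has integer data, and the absolute values in each column sum to at most $2$.
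For such systems, the theorem of \citet{edmonds1970}, see also \citet[Chapter~36]{schrijver2003}, states that
\begin{equation}\label{eq:hull}
  \conv X=\{x\in P:\ x\text{ satisfies \eqref{eq:blossom} for all }\emptyset\neq S\subseteq V\},
\end{equation}
and that linear functions can be minimized over $X$ in polynomial time.
So $\valIP$ can be computed in time polynomial in $m$ and the encoding length of the penalties.

Call $S\subseteq V$ \emph{connected} if it induces a connected graph when directions are ignored.
For an integer $\ell\ge1$, call $x\in P$ \emph{$\ell$-consistent} if its restriction to $A_S$ lies in $\conv X_S$ for every connected $S$ with $d(S)\le\ell$.

\begin{lemma}\label{lem:shrink}
If $x$ is $\ell$-consistent, then
\[
  \valIP\le\frac{\ell}{\ell+1}\cost(x)+\frac{W}{2(\ell+1)} .
\]
\end{lemma}
\begin{proof}
The vector $h=(\frac12,\dots,\frac12)$ lies in $P$ and has cost $W/2$.
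It suffices to show that $x'=(\ell x+h)/(\ell+1)$ lies in $\conv X$.
By \eqref{eq:hull}, we have to check \eqref{eq:blossom}.

We may assume that $S$ is connected.
Indeed, $\delta(S)$ is the disjoint union of the cuts of the components of $S$, and $\rho$ is additive.
So some component $S'$ has $|F\cap\delta(S')|+\rho(S')$ odd, and its inequality implies the one for $S$.

By \eqref{eq:cut}, the left-hand side of \eqref{eq:blossom} equals $d(S)\ge1$ at $h$.
If $d(S)\le\ell$, it is also at least $1$ at $x$, and hence at $x'$.
If $d(S)\ge\ell+1$, it is nonnegative at $x$, and hence at least $d(S)/(\ell+1)\ge1$ at $x'$.
\end{proof}

\subsection{From Unit Graphs to Timetables}

One turning loop is enough to run any unit graph as a timetable.
Here a \emph{train} is a maximal sequence of follow-on trips.

\begin{lemma}\label{lem:realize}
Suppose that the network has a turning loop of $L$ links.
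For every unit graph $D$ and every integer $p\ge1$ there is a timetable of single-unit trains, with $d(V)$ units and size at most $(L+4)p|A|$, such that:
\begin{itemize}
\item[a)] Each arc $a$ of $D$ corresponds to a train with at least $2p$ trips. If $x_a$ is the value on its first trip, the value on each later trip is $x_a$ or $1-x_a$, depending only on the trip.
\item[b)] The vectors $(x_a)_{a\in A}$ that arise from schedules, or from fractional schedules, are exactly those in the set $X$, or $P$, of $D$.
\end{itemize}
\end{lemma}
\begin{proof}
Choose a station on the loop and a link at this station.
The train of arc $a$ leaves the depot of this station and runs $p$ times out and back over the link, which takes $2p$ trips and preserves the orientation.
If $a$ is reversing, it then runs the loop.
Finally it returns to the depot.
This gives a).

Assign widely spaced times to the nodes of $V$, in topological order.
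The train of an arc pulls out at the time of its tail.
It waits in its first connection, so as to pull in at the time of its head.
Trains of arcs from $\infty$ start at a common earlier time and take the entire initial inventory.
Trains of arcs to $\infty$ end at a common later time.
The depot is empty between any two of these times, so the equation at the time of $v$ is the equation of $v$ in $D$.
The equations at the first and the last time impose no restriction, as the values of the trains can be copied to the parking arcs.
This gives b).
There are at most $(2p+L)|A|$ trip arcs and $2|A|$ parking arcs.
\end{proof}

\subsection{The Error of the Existing Models}

\begin{theorem}\label{thm:existing}
Under assumptions i)--iv), the common LP bound of the five models satisfies:
\begin{itemize}
\item[a)] If the network has no turning loop, then $\valIP=\valLP$.
\item[b)] On every network, $\valIP\le W/4+\valLP/2$.
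\item[c)] If the network has a turning loop, then for every $\theta\in[0,\frac12]$ there is an instance with single-unit trains, $W=1$, $\valLP=\theta$, and equality in b).
\end{itemize}
In particular, the largest value of $(\valIP-\valLP)/W$ is $1/4$ on every network with a turning loop.
\end{theorem}

\begin{figure}[htbp]
\centering
\begin{tikzpicture}[>=stealth]
\node[circle,draw] (u) at (0,0) {$u$};
\node[circle,draw] (v) at (3.5,0) {$v$};
\draw[->] (-2,0.6) -- node[above] {$0$} (u);
\draw[->] (-2,-0.6) -- node[below] {$1$} (u);
\draw[->] (u) to[bend left=25] node[above] {$x_a=1/2$} (v);
\draw[->,dashed] (u) to[bend right=25] node[below] {$x_{a'}=1/2$} (v);
\draw[->] (v) -- node[above] {$0$} (5.5,0.6);
\draw[->] (v) -- node[below] {$1$} (5.5,-0.6);
\end{tikzpicture}
\caption{Two units arrive facing opposite ways, and one of them is turned around on the dashed arc. In the LP relaxation they can still leave facing opposite ways.}
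\label{fig:gap}
\end{figure}

\begin{proof}~
\begin{itemize}
\item[a)] Without a turning loop, the stations can be split into two classes such that exactly the reversing links join different classes.
Flip the reference direction in one class.
Then no arc is reversing, \eqref{eq:flow} is an ordinary flow system, and $P$ is integral.

\item[b)] If $d(S)=1$, then $A_S$ is a single path, and the equations at $S$ define a segment with two binary endpoints.
So every $x\in P$ is $1$-consistent, and Lemma~\ref{lem:shrink} applies.

\item[c)] In the unit graph of Figure~\ref{fig:gap}, give the four outer arcs the desired orientations shown and the penalty $(1-2\theta)/4$ each.
The inner arcs have penalty zero.
Meeting all four wishes means $x_a+x_{a'}=1$ and $x_a+(1-x_{a'})=1$, whose only solution is $x_a=x_{a'}=\frac12$.
So the LP pays nothing, and a schedule pays at least $(1-2\theta)/4$.
Add a separate path of two non-reversing arcs with opposite desired orientations and penalty $\theta$ each.
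It costs $\theta$ for every $x\in P$.
Now $W=1$, $\valLP=\theta$, and $\valIP\ge\frac14+\frac\theta2$.
Apply Lemma~\ref{lem:realize} and put each penalty on the first trip of the corresponding train.\qedhere
\end{itemize}
\end{proof}

\subsection{Stronger Compact Models}

To compare all conceivable models, we use the notion of an LP formulation from \citet[Section~2.2]{braun2015}.
A \emph{linear model} of a timetable consists of a polyhedron $Q$ in any dimension, a point $\xi^x\in Q$ for every schedule $x$, and, for every objective, an affine function that takes the value $\cost(x)$ at each $\xi^x$.
Its bound $\nu_Q$ is the infimum of this function over $Q$, and its \emph{error} is $\valIP-\nu_Q\ge0$.
Its \emph{size} is the number of inequalities that describe $Q$, including variable bounds; equations are not counted.
Thus $Q$ may depend on the timetable in any way, but not on the objective.
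The LP relaxations of the five models are linear models.

We enforce $\ell$-consistency with the help of important cuts.
We use the following result of \citet{marx2006} and \citet{chen2009}; see \citet[Section~8.2]{cygan2015}.
\begin{quote}
Let $v\ne\infty$ be nodes of an undirected multigraph, and let $q\geq0$ be an integer.
Consider the node sets that contain $v$, avoid $\infty$, and have at most $q$ edges in their cut.
There are at most $4^q$ such sets with the property that every connected such set is contained in one of them.
They can be listed in time $4^q$ times a polynomial.
\end{quote}

\begin{theorem}\label{thm:upper}
Under assumptions i)--iv), every timetable of size $m$ has, for every integer $\ell\ge1$, a linear model $Q$ of size at most $2\cdot64^\ell m^2$ such that $\valIP-\nu_Q\le W/(2\ell+2)$ for all objectives.
It can be built in time $2^{O(\ell)}m^{O(1)}$.
\end{theorem}
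\begin{proof}
We first describe $\conv X_Z$ for a set $Z\subseteq V$ with $d(Z)\le\ell$.
We do so by writing a dynamic program as a flow problem, in the manner of \citet{martin1990}.
Split $A_Z$ into $d(Z)$ paths and process the nodes of $Z$ in topological order.
At each stage every path has one current arc, initially its first one.
Processing $v$ replaces the arcs that enter $v$ by those that leave $v$.

A \emph{state} assigns a bit to every current arc.
Join a state before $v$ to a state after $v$ if they agree on their common arcs and together satisfy \eqref{eq:flow} at $v$.
This gives a layered graph with at most $4^\ell|Z|$ arcs, whose paths from the first to the last layer correspond to the vectors in $X_Z$.
Flows of value one from the first to the last layer are convex combinations of such paths, and every $x_a$ is a linear function of the flow.
So $\conv X_Z$ is a linear image of a polytope with at most $4^\ell|Z|$ inequalities.

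Now apply the result on important cuts to the undirected version of $D$, with $q=2\ell$ and every $v\in V$.
By \eqref{eq:cut}, we obtain at most $16^\ell|V|$ sets $Z$ with $d(Z)\le\ell$ such that every connected $S$ with $d(S)\le\ell$ lies in one of them.
Let $Q$ consist of the constraints $x\in P$ and, for each of these sets $Z$, the above flow, linked to $x$ by equations.
As $|V|\le m$, the size of $Q$ is at most $2m+64^\ell m^2$.
Every schedule extends to a point of $Q$.
If $S\subseteq Z$, then vectors in $X_Z$ restrict to vectors in $X_S$.
Hence the $x$-part of every point of $Q$ is $\ell$-consistent, and Lemma~\ref{lem:shrink} bounds the error.
\end{proof}

\section{The Limits of All Linear Models}
\label{sec:limits}

A unit that has been turned around has to pass the turning loop a second time before it faces the right way again.
A good schedule must therefore pair up the runs through the loop.
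We use this to encode perfect matchings.

\subsection{Modelling Matchings by Turning Loops}

For a graph $H$ and a vertex set $U$, let $\delta_H(U)$ be the set of edges with exactly one end in $U$.

\begin{lemma}\label{lem:matching}
For every simple graph $H$ there are a unit graph $D_H$ with $3|V(H)|+5|E(H)|$ arcs, a schedule $x^M$ for every perfect matching $M$ of $H$, and an arc set $A(U)$ for every vertex set $U$ of odd size, such that
\[
  \sum_{a\in A(U)}x_a\ge1\quad\forall\,x\in X,
  \qquad\text{and}\qquad
  \sum_{a\in A(U)}x^M_a=|M\cap\delta_H(U)| .
\]
\end{lemma}
\begin{proof}
Number the vertices of $H$.
Create two nodes $i^-,i^+$ for each vertex $i$, and a node $(i,e)$ for each edge $e$ at $i$.
The \emph{vertex path} of $i$ starts at $\infty$ and visits the nodes $(i,e)$ of the edges to smaller neighbors.
It then visits $i^-$ and $i^+$, then the nodes $(i,e)$ of the edges to larger neighbors, and ends at $\infty$.
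The \emph{edge path} of $e=ij$ with $i<j$ is $\infty,(i,e),(j,e),\infty$, and we call its middle arc $a_e$.
The arcs $(i^-,i^+)$ are the only reversing ones.
Sorting the nodes by $i$ and then along the vertex paths gives a topological order, so this is a unit graph.

Suppose that $x\in X$ vanishes on $\delta(V)$, the set of arcs at $\infty$, and follow the vertex path of $i$.
Its value starts at $0$.
By \eqref{eq:flow}, it increases by $x_{a_e}$ at each edge $e$ to a smaller neighbor.
It is then subtracted from $1$, and afterwards it decreases by $x_{a_e}$ at each edge $e$ to a larger neighbor.
Since it ends at $0$, we get $\sum_{e\ni i}x_{a_e}=1$.
So the edges with $x_{a_e}=1$ form a perfect matching.
Conversely, for a perfect matching $M$ these rules produce only the values $0$ and $1$, and they define a schedule $x^M$ that vanishes on $\delta(V)$.

Let $A(U)=\delta(V)\cup\{a_e:e\in\delta_H(U)\}$.
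Both claims follow, as every perfect matching has an edge that leaves the odd set $U$.
\end{proof}

\subsection{Odd Cuts in Sparse Graphs}

The \emph{nonnegative rank} of a matrix is the least number of nonnegative matrices of rank one that sum to it.
The origin of the next argument is discussed in Section~\ref{sec:literature}.

\begin{lemma}\label{lem:rank}
For every sufficiently large even $n$ there is a simple graph $H_n$ with $O(n)$ vertices and edges such that the matrix with entries $|M\cap\delta_{H_n}(U)|-\frac12$, indexed by the odd vertex sets $U$ and the perfect matchings $M$, has nonnegative rank greater than $2^n+1$.
\end{lemma}
\begin{proof}
Let $G$ be a cubic graph on the nodes $1,\dots,n$ with $|\delta_G(S)|\ge|S|/6$ whenever $|S|\le n/2$.
Such graphs exist for all large even $n$ \citep{bollobas1988}.
Fix bits $c_1,\dots,c_n$ with odd sum, and fix the constants $\lambda=2^{960}$ and $b=144\lambda$.
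The graph $H_n$ has a clique $K_v$ on $2b+1$ vertices for each node $v$ of $G$.
For each edge $uv$ of $G$, it has all edges between $K_u$ and $K_v$.

We use only the rows $U=(U_1,\dots,U_n)$ in which $U_v\in\{0,1\}^{K_v}$ has parity $c_v$; these are odd sets.
A \emph{wiring} $y_v$ chooses three distinct \emph{ports} in $K_v$, one for each edge of $G$ at $v$, and pairs up the other vertices of $K_v$.
A tuple $y=(y_1,\dots,y_n)$ defines a perfect matching $M(y)$, which consists of all these pairs and, for each edge of $G$, the edge between its two ports.

Let $\Gamma_v$ be the set of the four vectors in $\{0,1\}^{\delta_G(v)}$ of parity $c_v$.
We need two kinds of distributions of $U_v$.
For $z_v\in\Gamma_v$, the distribution $\mu(y_v,z_v)$ gives the ports the values $z_v$, and gives both vertices of each pair a common, independent, uniform bit.
The distribution $\mu_v$ chooses one vertex and a pairing of the other $2b$ vertices uniformly at random.
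It gives the single vertex the value $c_v$, and again gives each pair a common, independent, uniform bit.

\medskip\noindent\emph{Step 1: One clique.}
Let $\varphi\ge0$ be a function of $U_v$.
For a wiring $y_v$, let $\pi(z)$ be the mean of $\varphi$ under $\mu(y_v,z)$, and put
\[
  \sigma(*)=\min_{z\in\Gamma_v}\pi(z),\qquad \sigma(z)=\pi(z)-\sigma(*)\quad(z\in\Gamma_v).
\]
These numbers are nonnegative.
We claim that, for a uniformly random wiring,
\begin{equation}\label{eq:local}
  \E_{y_v}\Big[\sigma(*)^2+\lambda\sum_{z\in\Gamma_v}\sigma(z)^2\Big]\le2\,\E_{\mu_v}\varphi^2 .
\end{equation}
The set $\Gamma_v$ consists of $z^0=(c_v,c_v,c_v)$ and, for each edge $e$ at $v$, the vector $z^e$ that agrees with $z^0$ only at $e$.
Fix $e$, and generate $y_v$ in two stages.
First choose the port of $e$ and a pairing of the other $2b$ vertices.
Then choose one pair $j$ uniformly, and make its vertices the other two ports in random order.

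After the first stage, give the port of $e$ the value $c_v$, and view $\varphi$ as a function $f$ of the $b$ common bits of the pairs.
The mean of $f^2$, averaged over the first stage, is $\E_{\mu_v}\varphi^2$.
The numbers $\pi(z^0)$ and $\pi(z^e)$ are the two conditional means of $f$ given bit $j$.
Their average is the mean of $f$, so $\E\,\sigma(*)^2\le\E_{\mu_v}\varphi^2$.
Their difference is, up to sign, twice the Fourier coefficient $\hat f(\{j\})$.
Parseval's identity therefore gives
\[
  \E_{y_v}\big(\pi(z^0)-\pi(z^e)\big)^2\le\frac4b\,\E_{\mu_v}\varphi^2 .
\]
At most three of the numbers $\sigma(z)$ are nonzero, and each is at most $2\max_e|\pi(z^0)-\pi(z^e)|$.
Hence $\sum_z\sigma(z)^2\le12\sum_e(\pi(z^0)-\pi(z^e))^2$, which has mean at most $(144/b)\,\E_{\mu_v}\varphi^2$.
This proves \eqref{eq:local}.

\medskip\noindent\emph{Step 2: All cliques.}
Let $\Gamma=\prod_v\Gamma_v$.
A \emph{pattern} is an element $C$ of $\prod_v(\Gamma_v\cup\{*\})$.
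Let $|C|$ be the number of its entries other than $*$, and let $\one_C(z)$ indicate that $z\in\Gamma$ agrees with all these entries.
Let $\mu(y,z)$ be the product of the distributions $\mu(y_v,z_v)$.
We claim that for every function $\alpha(U)$ with values in $[0,1]$ there are numbers $\alpha_y(C)\ge0$ such that
\begin{equation}\label{eq:global}
  \E_{\mu(y,z)}\,\alpha=\sum_C\alpha_y(C)\one_C(z)\quad\forall\,y,z,
  \qquad\text{and}\qquad
  \E_y\sum_C\lambda^{|C|}\alpha_y(C)^2\le2^n .
\end{equation}
We process the cliques one at a time.
After $j$ steps we have nonnegative functions $\alpha^{(j)}(C;U_{j+1},\dots,U_n)$, indexed by the patterns on the first $j$ nodes and depending on $y$ only through $y_1,\dots,y_j$.
They have two properties.
\begin{itemize}
\item Averaging $\alpha$ over $U_v\sim\mu(y_v,z_v)$ for all $v\le j$ gives $\sum_C\alpha^{(j)}(C;\cdot)\one_C(z_1,\dots,z_j)$.
\item The mean of $\sum_C\lambda^{|C|}\alpha^{(j)}(C;\cdot)^2$, over uniform $y_1,\dots,y_j$ and independent $U_v\sim\mu_v$ for $v>j$, is at most $2^j$.
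\end{itemize}
We start with $\alpha^{(0)}=\alpha$.
For the next step, fix $C$, $y_1,\dots,y_j$, and $U_{j+2},\dots,U_n$, and apply Step~1 to $\alpha^{(j)}$ as a function of $U_{j+1}$.
Define $\alpha^{(j+1)}((C,\gamma);U_{j+2},\dots,U_n)=\sigma(\gamma)$ for $\gamma\in\Gamma_{j+1}\cup\{*\}$.
The first property persists because $\pi(z)=\sigma(*)+\sigma(z)$.
The second follows by multiplying \eqref{eq:local} by $\lambda^{|C|}$, summing over $C$, and averaging.
For $j=n$ we obtain \eqref{eq:global}.

\medskip\noindent\emph{Step 3: A separating functional.}
For $F\subseteq E(G)$ and $f:\Gamma\to\mathbb R$, let
\[
  \chi_F(z)=\prod_{e=uv\in F}(-1)^{z_u(e)+z_v(e)},
  \qquad
  \Lambda(f)=\sum_{|F|\le n/2}\E_z\big[\chi_F(z)f(z)\big],
\]
where $z$ is uniform in $\Gamma$.
Let $g=\sum_e(1-\chi_{\{e\}})/2$ count the edges $e=uv$ with $z_u(e)\ne z_v(e)$.
We claim that
\begin{equation}\label{eq:functional}
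  |\Lambda(f)|\le2^{3n/2}\max|f|,\qquad
  \Lambda\big(g-\tfrac12\big)=-\tfrac12,\qquad
  \Lambda(\one_C)\ge0\ \text{ if }|C|\le n/120 .
\end{equation}
The first claim holds because $G$ has $3n/2$ edges.

The factor of $\chi_F$ that depends on $z_v$ is constant if $F$ contains all or none of the edges at $v$, and has mean zero otherwise.
As $G$ is connected, $\E\chi_F=0$ unless $F=\emptyset$ or $F=E(G)$.
So only $F=\emptyset$ contributes to $\Lambda(1)$, and only $F=\{e\}$ contributes to $\Lambda(\chi_{\{e\}})$.
Both values equal $1$, which gives the second claim.

For the third claim, let $I$ be the set of nodes fixed by $C$.
Let $\mathcal F$ consist of the edge sets that contain all or none of the edges at each node outside $I$.
This is a group under symmetric difference.
For any $z^C\in\Gamma$ that agrees with $C$,
\[
  \Lambda(\one_C)=\E[\one_C]\sum_{F\in\mathcal F,\ |F|\le n/2}\chi_F(z^C).
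\]
Given $F\in\mathcal F$, split the nodes outside $I$ into those with all edges in $F$ and those with none.
No edge joins these two classes.
The smaller class thus has at most $3|I|$ edges in its cut, and hence at most $18|I|$ nodes.
One of the sets $F$ and $E(G)\setminus F$ has all its endpoints in this class or in $I$, so it has at most $\frac32\cdot19|I|\le n/4$ edges.
Therefore $|F|\le n/4$ or $|F|\ge5n/4$.
It follows that the sets $F\in\mathcal F$ with $|F|\le n/2$ form a subgroup.
The map $F\mapsto\chi_F(z^C)$ is a character, so its sum over this subgroup is either zero or the order of the subgroup.
This proves \eqref{eq:functional}.

\medskip\noindent\emph{Step 4: The rank.}
Suppose that
\[
  |M(y)\cap\delta_{H_n}(U)|-\tfrac12=\sum_{i=1}^r\alpha^i(U)\beta^i(y)
\]
with nonnegative, nonzero factors.
Scale them such that $\max\alpha^i=1$.
Then $\beta^i\le N$, where $N=(2b+1)n$.
By \eqref{eq:global}, we can fix a tuple $y$ with $\sum_{i,C}\lambda^{|C|}\alpha^i_y(C)^2\le r2^n$.

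Under $\mu(y,z)$, no pair of $M(y)$ inside a clique is cut by $U$, and exactly $g(z)$ edges between ports are cut.
Averaging the factorization gives
\[
  g(z)-\tfrac12=\sum_{i,C}\beta^i(y)\,\alpha^i_y(C)\one_C(z).
\]
Let $t(z)$ be the part of this sum with $|C|>n/120$.
Each $z$ agrees with $2^n$ patterns, so the Cauchy--Schwarz inequality yields
\[
  0\le t(z)\le N\,(r2^n)^{1/2}\,\big(\lambda^{-n/120}\,r2^n\big)^{1/2}=Nr\,2^{-3n}.
\]
By \eqref{eq:functional}, $\Lambda$ is nonnegative on all other terms of the sum.
Hence $-\frac12\ge\Lambda(t)\ge-Nr\,2^{-3n/2}$.
So $r\ge2^{3n/2}/(2N)$, which exceeds $2^n+1$ for large $n$.
\end{proof}

\subsection{Size Versus Accuracy}

\begin{theorem}\label{thm:main}
Under assumptions i)--iv), the following holds.
\begin{itemize}
\item[a)] On any network, every timetable of size at most $m$ has, for every $s\ge m^3$, a linear model $Q$ of size at most $s$ such that, for all objectives,
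\[
  \valIP-\nu_Q\le\frac{11\,W}{\log s}.
\]
\item[b)] For every network with a turning loop there is a constant $c>0$ with the following property.
For all integers $m,s$ with $2\le s\le2^{cm}$, there is a timetable of size at most $m$, with single-unit trains and $O(\log s)$ units, on which every linear model $Q$ of size at most $s$ has
\[
  \valIP-\nu_Q\ge\frac{c\,m}{\log s}\ge\frac{c\,W}{\log s}
\]
for some objective with penalties in $\{0,1\}$.
\end{itemize}
\end{theorem}
\begin{proof}~
\begin{itemize}
\item[a)] Apply Theorem~\ref{thm:upper} with the largest $\ell\ge1$ such that $2\cdot64^\ell m^2\le s$.
If there is none, set $\ell=1$ and use $P$.
It has size at most $2m\le s$, as a nonempty timetable has $m\ge2$, and error at most $W/4$ by Theorem~\ref{thm:existing}.
In both cases the error is at most $W/(2\ell+2)$, and $2\cdot64^{\ell+1}>s/m^2\ge s^{1/3}$.
So $7(\ell+1)>\frac13\log s$, which gives the claim.

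\item[b)] Let $n$ be the smallest even integer that is at least $\log s$ and large enough for Lemma~\ref{lem:rank}.
Then $n=O(\log s)$.
Apply Lemma~\ref{lem:matching} to $H_n$, and then Lemma~\ref{lem:realize} with a parameter $p$.
The resulting timetable has $O(\log s)$ units and size at most $Kp\log s$, where $K$ depends only on the network.
Set $c=1/(2K)$ and $p=\lfloor m/(K\log s)\rfloor$.
Then the size is at most $m$, and $\log s\le cm$ implies $p\ge cm/\log s\ge1$.

On every trip of the train of an arc $a$, let the desired orientation be the one that results from $x_a=0$.
For an odd vertex set $U$ of $H_n$, put penalty $1$ on the first $2p$ trips of the trains of $A(U)$, and penalty $0$ elsewhere.
Then $W\le m$, and a schedule costs $2p\sum_{a\in A(U)}x_a$.
By Lemma~\ref{lem:matching}, $\valIP\ge2p$.

Suppose that a linear model $Q$ of size at most $s$ has $\nu_Q\ge p$ for all these objectives.
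By the affine form of Farkas' lemma, the objective function for $U$, minus $p$, is then equal on $Q$ to a nonnegative combination of the constant $1$ and the slacks of the inequalities of $Q$.
The coefficients depend only on $U$.
For each perfect matching $M$, choose a schedule of the timetable that gives rise to $x^M$, and evaluate this identity at its point in $Q$.
The slacks there are nonnegative and depend only on $M$.
So the matrix with entries
\[
  2p\,|M\cap\delta_{H_n}(U)|-p
\]
has nonnegative rank at most $s+1\le2^n+1$, which contradicts Lemma~\ref{lem:rank}.
Hence $\nu_Q<p$ for some $U$, and the error for this objective exceeds $p\ge cm/\log s$.\qedhere
\end{itemize}
\end{proof}

Taking $s=m^k$ for any fixed $k\ge3$ shows that the best worst-case error of polynomial-size models is $\Theta(W/\log m)$ on every network with a turning loop.
At the other end of the range, some timetables of size at most $m$ have no exact model of size at most $2^{cm}$.
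Part b) also applies to every model for a richer rolling stock problem that contains our instances as a special case.

\section{Conclusion}
\label{sec:conclusion}

We determined how far the common LP bound of the Composition and Hypergraph models can be improved when the orientation of the units is the only decision.
The answer depends on the infrastructure.
Without a turning loop the bound is exact.
With one, its worst-case error is a quarter of the total penalty.
Polynomial-size models can reduce this fraction to order $1/\log m$, and no further.

These are worst-case statements, and the constant in our lower bound is far too small to say anything about timetables of practical size.
The lower bound also leaves room for methods that generate constraints in response to the objective, such as separating the inequalities \eqref{eq:blossom}.
It remains to be tested how much these inequalities, or the models of Theorem~\ref{thm:upper} for small $\ell$, help on real instances.
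Our upper bounds use given train lengths, a non-cyclic horizon, and free initial and final orientations, and we do not know the right trade-off without these assumptions.

\begin{thebibliography}{99}
\small

\bibitem[Alfieri et~al.(2006)]{alfieri2006}
Alfieri A, Groot R, Kroon L, Schrijver A (2006) Efficient circulation of railway rolling stock. \emph{Transportation Science} 40(3):378--391.

\bibitem[Bollob\'as(1988)]{bollobas1988}
Bollob\'as B (1988) The isoperimetric number of random regular graphs. \emph{European Journal of Combinatorics} 9(3):241--244.

\bibitem[Bornd\"orfer and Heismann(2015)]{heismann2015}
Bornd\"orfer R, Heismann O (2015) The hypergraph assignment problem. \emph{Discrete Optimization} 15:15--25.

\bibitem[Bornd\"orfer et~al.(2016)]{borndoerfer2016}
Bornd\"orfer R, Reuther M, Schlechte T, Waas K, Weider S (2016) Integrated optimization of rolling stock rotations for intercity railways. \emph{Transportation Science} 50(3):863--877.

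\bibitem[Braun and Pokutta(2015)]{braun2015}
Braun G, Pokutta S (2015) The matching problem has no fully polynomial size linear programming relaxation schemes. \emph{IEEE Transactions on Information Theory} 61(10):5754--5764. Numbering as in arXiv:1403.6710.

\bibitem[Chen et~al.(2009)]{chen2009}
Chen J, Liu Y, Lu S (2009) An improved parameterized algorithm for the minimum node multiway cut problem. \emph{Algorithmica} 55(1):1--13.

\bibitem[Cygan et~al.(2015)]{cygan2015}
Cygan M, Fomin FV, Kowalik {\L}, Lokshtanov D, Marx D, Pilipczuk M, Pilipczuk M, Saurabh S (2015) \emph{Parameterized Algorithms} (Springer).

\bibitem[Edmonds and Johnson(1970)]{edmonds1970}
Edmonds J, Johnson EL (1970) Matching: A well-solved class of integer linear programs. \emph{Combinatorial Structures and Their Applications}, 89--92 (Gordon and Breach).

\bibitem[Fioole et~al.(2006)]{fioole2006}
Fioole PJ, Kroon L, Mar\'oti G, Schrijver A (2006) A rolling stock circulation model for combining and splitting of passenger trains. \emph{European Journal of Operational Research} 174(2):1281--1297.

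\bibitem[G\"o\"os et~al.(2018)]{goos2018}
G\"o\"os M, Jain R, Watson T (2018) Extension complexity of independent set polytopes. \emph{SIAM Journal on Computing} 47(1):241--269.

\bibitem[G\"o\"os et~al.(2016)]{goos2016}
G\"o\"os M, Lovett S, Meka R, Watson T, Zuckerman D (2016) Rectangles are nonnegative juntas. \emph{SIAM Journal on Computing} 45(5):1835--1869.

\bibitem[Grigoriev(2001)]{grigoriev2001}
Grigoriev D (2001) Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity. \emph{Theoretical Computer Science} 259:613--622.

\bibitem[Grimm et~al.(2023)]{grimm2023}
Grimm B, Hoogervorst R, Bornd\"orfer R (2023) A comparison of models for rolling stock scheduling. arXiv:2312.09697.

\bibitem[Kothari et~al.(2017)]{kothari2017}
Kothari PK, Meka R, Raghavendra P (2017) Approximating rectangles by juntas and weakly-exponential lower bounds for LP relaxations of CSPs. \emph{Proceedings of STOC 2017}, 590--603.

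\bibitem[Martin et~al.(1990)]{martin1990}
Martin RK, Rardin RL, Campbell BA (1990) Polyhedral characterization of discrete dynamic programming. \emph{Operations Research} 38(1):127--138.

\bibitem[Marx(2006)]{marx2006}
Marx D (2006) Parameterized graph separation problems. \emph{Theoretical Computer Science} 351(3):394--406.

\bibitem[OpenAI(2026)]{openai2026}
OpenAI (2026) Exponential PSD rank of positively shifted matching matrices. Preprint, \url{https://github.com/openai/math}.

\bibitem[Rothvoss(2017)]{rothvoss2017}
Rothvoss T (2017) The matching polytope has exponential extension complexity. \emph{Journal of the ACM} 64(6), Article 41.

\bibitem[Schrijver(2003)]{schrijver2003}
Schrijver A (2003) \emph{Combinatorial Optimization: Polyhedra and Efficiency} (Springer).

\bibitem[Sinha(2018)]{sinha2018}
Sinha M (2018) Lower bounds for approximating the matching polytope. \emph{Proceedings of SODA 2018}, 1585--1604.

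\bibitem[Yannakakis(1991)]{yannakakis1991}
Yannakakis M (1991) Expressing combinatorial optimization problems by linear programs. \emph{Journal of Computer and System Sciences} 43(3):441--466.

\end{thebibliography}

\end{document}
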